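# Size Dichotomies for Translating Inconsistent Databases to Argumentation Frameworks with Collective Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset repairs under denial constraints and local-as-view tuple-generating dependencies (TGDs) are known to be the preferred extensions of polynomial-size argumentation frameworks with collective attacks (SETAFs). We determine, for two further families of constraints, exactly which members admit a polynomial translation. We consider translations in which the extension of a repair consists of the arguments whose premises it contains. Rejected auxiliary arguments are allowed, and the semantics may be naive, preferred, stable, semi-stable or stage.

The first family consists of all specifications whose inconsistent databases are closed under homomorphisms, optionally combined with functional dependencies on the stored facts. It includes every equality-free relational first-order ontology. We prove that polynomial SETAFs exist if and only if the specification is equivalent to finitely many denial constraints. Without functional dependencies, this means that inconsistency is first-order rewritable.

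The second family consists of finite sets of constant-free guarded full TGDs, read as integrity constraints. Here either the conflicts have bounded size and polynomial SETAFs exist, or $2^{\Omega(n)}$ attacks are needed for databases with $n$ facts. A single rule already falls into the second case, although frameworks with set-to-set attacks capture it in linear size. All lower bounds are unconditional and hold for non-uniform translations.

## 1 Introduction

Data collected from several sources often contradicts the integrity constraints or the ontology that it should obey. A standard response is to reason over its *repairs*, the maximal consistent subsets of the data. Abstract argumentation [11] also selects coherent sets from conflicting material, and its extension by collective attacks, the SETAFs [19], can express conflicts among more than two items. A long line of work therefore translates inconsistent data into frameworks whose extensions are the repairs [3, 5, 8, 18, 21].

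For denial constraints (DCs), it suffices to turn every conflict into attacks [5]. Mahmood, Virtema, Barlag and Ngonga Ngomo [18] added local-as-view TGDs (LTGDs) by using auxiliary arguments. They ask which other expressive constraints can be treated, and they expect that arbitrary or full TGDs require attacks between sets of arguments.

This is a question about size, because every non-empty finite antichain of finite sets is the family of preferred extensions of some SETAF [13]. It cannot be answered by counting conflicts. A framework may leave conflicts implicit, and it may exclude unwanted sets through defence, as the translation of [18] does. To rule out small frameworks, one has to argue against every possible encoding.

In this paper, we show that for two broad families no encoding is polynomial unless the plain encoding of conflicts is. Our notion of encoding (Definition 2) covers frameworks whose arguments are facts and frameworks of structured arguments built from premises, both with arbitrary rejected auxiliary arguments.

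Our main result, Theorem 6, concerns specifications whose inconsistent databases are closed under homomorphisms, together with functional dependencies (FDs) on the stored facts. This covers open-world reasoning with Datalog, with disjunctive existential rules, and with any other equality-free relational first-order theory, over schemas of any arity. Such a specification has polynomial SETAFs exactly when it is equivalent to a finite set of DCs. Without FDs, polynomial translatability into argumentation thus coincides with first-order rewritability of inconsistency.

Our second result, Theorem 17, concerns the closed-world reading of TGDs used in [18]. Every finite set of constant-free guarded full TGDs either has bounded conflicts or needs exponentially many attacks. This confirms the expectation of [18] for polynomial translations (Corollary 19). Table 1 gives an overview. Section 6.1 shows that neither closure under homomorphisms nor guardedness can simply be dropped.

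| Specification | Bounded conflicts | Unbounded conflicts |
|---|---|---|
| Homomorphism-closed inconsistency, plus FDs | polynomial | not polynomial (Thm. 6) |
| Homomorphism into a finite structure, e.g. $\mathcal{ALCI}$ | polynomial | $2^{\Omega(n)}$ (Thm. 15) |
| Guarded full TGDs, closed world | polynomial | $2^{\Omega(n)}$ (Thm. 17) |

*Table 1. Worst-case number of attacks needed for databases with at most $n$ facts. Each entry holds for every specification of its kind and for all five semantics. The upper bounds use the known construction of [5]. The lower bounds are new.*

**Related Work.** Conflict hypergraphs go back to Chomicki and Marcinkowski [7], and Bienvenu and Bourgaux [5] turned them into SETAFs. Structured arguments for existential rules are studied in [3, 8, 21]. Work on realizability [12, 13] characterizes the possible families of extensions without bounding the number of attacks. We take from it the observation that the union of two extensions contains an attack. Lehtonen et al. [16, 17] prove worst-case limits on instantiating assumption-based argumentation, some of them under complexity assumptions. Those results concern whole languages, whereas ours classify each fixed specification.

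Boundedness of homomorphism-closed classes was related to first-order definability by Ajtai and Gurevich [1] for Datalog, and by Rossman [20] in general. Gluing proper substructures over a common set, and folding isomorphic components, are techniques from that literature. Amarilli and Ceylan [2] proved a dichotomy of a similar shape for probabilistic query evaluation over binary schemas. Theorem 15 adapts a construction of Larose, Loten and Tardif [15].

## 2 Preliminaries

**Databases.** Fix a finite schema $\tau$ with arities between $1$ and $r$. A *database* is a finite set of facts, and $\mathrm{dom}(S)$ is the set of elements occurring in $S$. A fact is *over* a set $V$ if all its elements lie in $V$, and $S|V$ is the set of facts of $S$ over $V$. We write $S+f$ and $S-f$ for adding and removing a fact. We write $S\to S'$ if there is a *homomorphism*, that is, a map on elements that sends every fact of $S$ to a fact of $S'$.

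**Integrity Constraints.** A *specification* $B$ is a class of databases, called *consistent*, that contains $\emptyset$ and is closed under isomorphisms. A *constrained database* is a pair $\mathcal D=\langle\mathcal T,B\rangle$ of a database and a specification. Its *repairs* are the maximal consistent subsets of $\mathcal T$. Automorphisms of $\mathcal T$ map repairs to repairs.

A subset of $\mathcal T$ is *compatible* if some repair includes it. A *conflict* is a minimal incompatible subset. We say that $B$ has *bounded conflicts* if one constant bounds the size of the conflicts of all $\langle\mathcal T,B\rangle$.

All formulas are relational and contain no constants. A *DC* forbids a conjunction of atoms, equalities and inequalities. An *FD* $I\to j$ on a relation says that facts agreeing on the positions in $I$ also agree on position $j$. We study two kinds of specification.

An *open-world specification* is a pair $(Q,F)$. Here $F$ is a finite set of FDs, and $Q$ is a class of non-empty databases such that $S\in Q$ and $S\to S'$ imply $S'\in Q$. A database is consistent if it satisfies $F$ and is not in $Q$. Subsets of consistent databases are then consistent, so compatible means consistent.

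Every satisfiable equality-free first-order theory $\mathcal O$, possibly with relations outside $\tau$, yields such a class $Q$: the databases that have no common model with $\mathcal O$. Indeed, let $S\to S'$ and take a model of $\mathcal O\cup S'$. Replacing each element by infinitely many indistinguishable copies preserves $\mathcal O$ and gives a model containing a copy of $S$. The FDs in $F$ are checked on the stored facts only.

A *guarded full TGD* is a rule $\varphi\to\psi$ without existential quantifiers. Its body $\varphi$ is a conjunction of relational atoms, and its head $\psi$ is a relational atom or $\bot$. One body atom, the *guard*, contains all variables of the rule. A finite set of such rules is read under the closed-world assumption: a database is consistent if it satisfies the rules as it stands.

**Example 1.** Consider the rule $\mathit{On}(x)\land E(x,y)\to \mathit{On}(y)$ and the database
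$$S=\{\mathit{On}(0),E(0,1),\dots,E(k-1,k)\}.$$
Read the rule as an ontology, together with $\mathit{On}(x)\land \mathit{Off}(x)\to\bot$. Then $S+\mathit{Off}(k)$ is a conflict. Read the rule alone as a closed-world constraint. Then $S$ is a conflict of $S\cup\{\mathit{On}(1),\dots,\mathit{On}(k-1)\}$. Both specifications have unbounded conflicts. ◁

**Set-Based Argumentation.** A *SETAF* is a pair $(A,R)$ with $A$ finite and $R\subseteq 2^A\times A$. A set $Z\subseteq A$ *attacks* $a$ if $(Y,a)\in R$ for some $Y\subseteq Z$. It is *conflict-free* if it attacks none of its members. It is *admissible* if, in addition, it attacks a member of $Y$ whenever $(Y,a)\in R$ and $a\in Z$. Its *range* consists of its members and the arguments it attacks.

The *naive* and the *preferred* extensions are the maximal conflict-free and the maximal admissible sets. The *stage* and the *semi-stable* extensions are the conflict-free and the admissible sets of maximal range. A *stable* extension is a conflict-free set with range $A$. Stable and stage extensions are naive, and stable and semi-stable extensions are preferred. Throughout, $\sigma$ is any one of these five semantics.

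## 3 Representing Repairs by Argumentation Frameworks

We first fix what counts as a translation. We then reduce lower bounds to a covering problem about repairs.

**Definition 2.** A *$\sigma$-representation* of $\mathcal D=\langle\mathcal T,B\rangle$ consists of a SETAF $(A,R)$, a set $A_0\subseteq A$, and a set of *premises* $\mathrm{prem}(a)\subseteq\mathcal T$ for each $a\in A_0$, such that
$$P\;\mapsto\;\mathrm{Arg}(P)=\{a\in A_0\mid \mathrm{prem}(a)\subseteq P\}$$
is a bijection from the repairs of $\mathcal D$ to the $\sigma$-extensions. We call $B$ *polynomially $\sigma$-representable* if there is a polynomial $p$ such that every $\langle\mathcal T,B\rangle$ has a $\sigma$-representation with at most $p(|\mathcal T|)$ attacks.

The translations of subset repairs in [5, 18] have $A_0=\mathcal T$ and $\mathrm{prem}(t)=\{t\}$. The auxiliary arguments of [18] form $A\setminus A_0$. In [3, 8, 21], the premises of an argument are its support. We do not require that a representation be computable or respect the symmetries of $\mathcal T$, and attacking sets may be arbitrarily large.

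**Lemma 3** (cf. [5]). *A specification with bounded conflicts is polynomially $\sigma$-representable.*

*Proof.* The arguments are the facts that occur in some repair, each being its own premise. The attacks are $(C-t,t)$ for all conflicts $C$ with $|C|\ge2$ and all $t\in C$. There are polynomially many. The conflict-free sets are the compatible sets, so the naive extensions are the repairs. If $P$ is a repair and $t\notin P$, then $P+t$ includes a conflict containing $t$. Hence every naive extension is stable, and the five semantics coincide. ∎

**Definition 4.** The *separation number* $\mathrm{sep}(\mathcal D)$ is the least size of a family of incompatible sets such that the union of any two distinct repairs includes a member of the family. We write $\mathrm{sep}(\mathcal T)$ when $B$ is clear.

**Lemma 5.** *Every $\sigma$-representation of $\mathcal D$ has at least $\mathrm{sep}(\mathcal D)$ attacks.*

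*Proof.* The union of two distinct $\sigma$-extensions is not conflict-free. For naive extensions this follows from maximality. For preferred extensions, a conflict-free union would be admissible, again contradicting maximality. The other three semantics are special cases.

So for distinct repairs $P_1,P_2$ there is an attack $(Y,a)$ with $Y\cup\{a\}\subseteq \mathrm{Arg}(P_1)\cup\mathrm{Arg}(P_2)$. Let $K$ be the union of the premises of these arguments. Then $K\subseteq P_1\cup P_2$, and $K$ depends only on the attack. No repair $P$ includes $K$, since otherwise $\mathrm{Arg}(P)$ would not be conflict-free. ∎

## 4 Simulating Ontologies and FDs via SETAFs

Throughout this section, $B=(Q,F)$ is an open-world specification.

**Theorem 6.** *The following are equivalent.*

1. *$B$ is polynomially $\sigma$-representable.*
2. *$B$ has bounded conflicts.*
3. *The consistent databases are the models of a finite set of DCs.*

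*If $F=\emptyset$, these conditions hold if and only if $Q$ is first-order definable.*

Section 4.1 identifies two configurations that force a large separation number. Section 4.2 shows that, in their absence, every conflict is small.

### 4.1 Two Sources of Large Frameworks

Let $C$ be a database and $X$ a set of elements. For a map $\alpha\colon\mathrm{dom}(C)\setminus X\to\{0,\dots,n-1\}$ and a fact $f\in C$, let $f^\alpha$ arise by replacing each $u\notin X$ with the new element $(u,\alpha(u))$. We call $f^\alpha$ a *copy* of $f$, and $\alpha(u)$ an *index*. The notation extends to sets of facts, and $S^{(i)}$ means $S^\alpha$ for the constant map with value $i$.

The *blow-up* $C[X,n]$ consists of all copies of all facts of $C$. It has at most $|C|n^r$ facts. Forgetting indices is a homomorphism to $C$, the *projection*. Permuting the indices separately for each $u$ is an automorphism.

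An element $u$ is *determined* in a fact if, for some FD $I\to j$ in $F$ on the relation of that fact, $u$ stands at position $j$ and at no position of $I$. The pair $(C,X)$ is *safe* if $C$ satisfies $F$ and $X$ contains every element determined in a fact of $C$. Safety is preserved when $C$ shrinks or $X$ grows.

**Lemma 7.** *If $(C,X)$ is safe, then so is $(C[X,n],X)$.*

*Proof.* A copy has the same equalities between positions as its original, so its determined elements lie in $X$. Suppose two copies agree on $I$, for an FD $I\to j$. Their projections agree on $I$, and so have the same element $u$ at $j$. If $u\in X$, the copies agree at $j$. Otherwise $u$ also stands at some position $i\in I$ in both projections. Each copy then has equal entries at $i$ and $j$, so again they agree at $j$. ∎

**Definition 8.** Let $m\geq2$. An *$m$-fan* consists of a safe pair $(C,X)$ with $C\in Q$, and facts $f_1,\dots,f_m\in C$, such that

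- the sets $V_i=\mathrm{dom}(f_i)\setminus X$ are non-empty and pairwise disjoint, and
- the database $G=\bigcup_{i=1}^m (C-f_i)^{(i)}$ is not in $Q$.

**Example 9.** For the ontology of Example 1, take $k=2m$, $C=S+\mathit{Off}(k)$, $X=\emptyset$ and $f_i=E(2i-2,2i-1)$. Then $G$ is a disjoint union of broken paths, so this is an $m$-fan. ◁

In the blow-up of a fan, one consistent set can exclude almost all copies of every $f_i$ at once, and still extend to two different repairs.

**Lemma 10.** *For an $m$-fan as above and every $n>m$,*
$$\mathrm{sep}(C[X,n])\ge\Big(\frac{n}{r(m+1)}\Big)^m .$$

*Proof.* Let $\mathcal T=C[X,n]$. By Lemma 7, a subset of $\mathcal T$ is consistent exactly when it is not in $Q$. Define a map $\rho$ that fixes $X$ and all elements of index at most $m$. For $j>m$, put $\rho(u,j)=(u,i)$ if $u\in V_i$, and $\rho(u,j)=(u,1)$ if $u$ lies in no $V_i$. Let
$$S=\{t\in\mathcal T\mid \rho(t)\in G\}.$$

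No element of $S$ has index $0$. For $i=1,2$, the set $S\cup(C-f_i)^{(0)}$ therefore maps to $G$: use $\rho$ on $\mathrm{dom}(S)$, fix $X$, and send $(u,0)$ to $(u,i)$. So this set extends to a repair $P_i$. The union $W=P_1\cup P_2$ includes $C^{(0)}\in Q$, and hence $P_1\ne P_2$.

We claim that every copy of $f_i$ in $W$ has an element of index at most $m$. Suppose that $\alpha(u)>m$ for all $u\in V_i$. Let $\beta$ agree with $\alpha$ on $V_i$ and equal $i$ elsewhere. Then $\rho$ maps $(C-f_i)^\beta$ to $(C-f_i)^{(i)}$, so $(C-f_i)^\beta\subseteq S$. Adding $f_i^\alpha=f_i^\beta$ completes the set $C^\beta\in Q$. Thus neither $P_1$ nor $P_2$ contains $f_i^\alpha$, as claimed.

Let $K\subseteq\mathcal T$ be incompatible, so that $K\in Q$. For each $i$, the set $K$ contains a copy $t_i$ of $f_i$, since otherwise $K\to C-f_i\to G$. Choose an automorphism $\pi$ by permuting the indices of each element uniformly and independently. If $K\subseteq\pi(W)$, then each $\pi^{-1}(t_i)$ has an element of index at most $m$. For one $i$, this has probability at most $r(m+1)/n$. These $m$ events are independent because the $V_i$ are disjoint. Therefore
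$$\Pr[K\subseteq \pi(W)]\le \big(r(m+1)/n\big)^m.$$
Every $\pi(W)$ is a union of two distinct repairs, so the lemma follows by a union bound. ∎

The second configuration comes from the FDs.

**Lemma 11.** *Let $C$ be an inclusion-minimal member of $Q$ that satisfies $F$. Suppose at least $(2r-1)(m+2)$ elements are determined in facts of $C$. Then there is a set $X$ with $\mathrm{sep}(C[X,n])\ge n^m$ for all $n\ge1$.*

*Proof.* For each such element $u$, choose a fact in which it is determined. Form a graph on these elements by joining $u$ to the others that occur in its chosen fact. Every subgraph with $v$ vertices has at most $(r-1)v$ edges, so the graph is $(2r-1)$-colourable. It thus has an independent set $u_1,\dots,u_{m+2}$. The chosen fact $g_i$ of $u_i$ contains no other $u_j$.

Put $X=\mathrm{dom}(C)\setminus\{u_1,\dots,u_m\}$ and $\mathcal T=C[X,n]$. Let $W$ be a maximal subset of $\mathcal T$ that includes $C^{(0)}$ and satisfies $F$. For $i\le m$, two different copies of $g_i$ violate an FD. So $g_i^{(0)}$ is the only copy of $g_i$ in $W$.

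Let $g$ be $g_{m+1}$ or $g_{m+2}$. This fact is over $X$ and is its own only copy. We show that $W-g$ is a repair. It is consistent, because it satisfies $F$ and projects into $C-g\notin Q$. Adding $g$ restores $C^{(0)}$. Any $t\in\mathcal T\setminus W$ violates an FD $I\to j$ together with some $t'\in W$, and $t'\neq g$. Indeed, if $t$ agrees with $g$ on $I$, then its projection agrees with $g$ at $j$, and so does $t$, because that entry lies in $X$. Hence no fact can be added to $W-g$, and $W$ is a union of two distinct repairs.

For $w\in\{0,\dots,n-1\}^m$, let $\pi_w$ exchange the indices $0$ and $w_i$ of each $u_i$. An incompatible $K\subseteq\pi_w(W)$ satisfies $F$ and so belongs to $Q$. By minimality, its projection is all of $C$. Thus $K$ contains a copy of each $g_i$ with $i\le m$, and in that copy $u_i$ has index $w_i$. So $K$ determines $w$, and $n^m$ different sets are needed. ∎

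### 4.2 Shrinking Inconsistent Databases

Call $E\subseteq C$ *detached over $X$* if $\mathrm{dom}(E)\cap\mathrm{dom}(C\setminus E)\subseteq X$. When there are no fans, a detached part can be broken into simpler pieces without leaving $Q$. The pieces can then be folded back into a small subset.

**Lemma 12.** *Suppose that there is no $m$-fan. For all $j,p\geq0$ there is a number $s(j,p)$ with the following property. Let $(C,X)$ be safe, let $C\in Q$, and let $E\subseteq C$ be detached over $X$. Assume that $|\mathrm{dom}(E)\cap X|\le p$ and that every fact of $E$ has at most $j$ elements outside $X$. Then $(C\setminus E)\cup E'\in Q$ for some $E'\subseteq E$ with $|E'|\le s(j,p)$.*

*Proof.* We use induction on $j$, for all $p$ simultaneously. If $j=0$, then $|E|\le|\tau|p^r$, and we take $E'=E$. Let $j\ge1$. The *components* of $E$ are the classes of the equivalence relation on $E$ generated by sharing an element outside $X$. Each component is detached over $X$ in $C$.

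*Splitting.* Suppose a component $D$ contains facts $f_1,\dots,f_m$ whose sets of elements outside $X$ are non-empty and pairwise disjoint. Since there is no $m$-fan, $\bigcup_i(C-f_i)^{(i)}\in Q$. Forgetting the indices of the elements outside $\mathrm{dom}(D)$ maps this database to
$$C'=(C\setminus D)\cup\bigcup_{i=1}^m(D-f_i)^{(i)}.$$
So $C'\in Q$. Up to renaming elements outside $X$, it is a subset of $C[X,m+1]$, so $(C',X)$ is safe by Lemma 7. Replace $D$ in $E$ by these $m$ sets. The new part is detached, obeys the same bounds $j$ and $p$, and maps to $E$ by a homomorphism fixing $X$.

This operation decreases $\sum_D (m+1)^{|D|}$, summed over all components, because the components replacing $D$ contribute at most $m(m+1)^{|D|-1}$. After finitely many steps we obtain a part $\bar E$ to which it no longer applies. The database $(C\setminus E)\cup\bar E$ is in $Q$ and is safe with $X$. There is a homomorphism $h\colon\bar E\to E$ fixing $X$.

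*Shrinking the components.* In each component $D$ of $\bar E$, take a maximal family of facts whose sets of elements outside $X$ are non-empty and pairwise disjoint. Let $Y_D$ be the union of these sets. The family has fewer than $m$ members, so $|Y_D|<rm$. By maximality, every fact of $D$ has at most $j-1$ elements outside $X\cup Y_D$.

Apply the induction hypothesis to the components one after another, each time with the current database, the part $D$, and the set $X\cup Y_D$. This replaces every component by a subset of size at most $s(j-1,p+rm)$. The database stays in $Q$.

*Folding.* The shrunken components share no element outside $X$ with each other or with $C\setminus E$. Together they use at most $p$ elements of $X$. So the number of their isomorphism types, for isomorphisms fixing $X$, is bounded in terms of $j$, $p$, $m$ and $\tau$. Map all components of one type onto one representative, and then apply $h$. Both maps extend by the identity on $\mathrm{dom}(C\setminus E)$. The image is in $Q$ and has the form $(C\setminus E)\cup E'$, with $E'\subseteq E$ of bounded size. ∎

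*Proof of Theorem 6.* Assume (1). By Lemma 5, there is an integer $d\ge1$ with $\mathrm{sep}(\mathcal T)=O(|\mathcal T|^d)$. For fixed $C$ and $X$, this gives $\mathrm{sep}(C[X,n])=O(n^{rd})$. Put $m=rd+1$ and $p=(2r-1)(m+2)$. By Lemma 10, there is no $m$-fan.

Let $C$ be a conflict. If it violates $F$, it has two facts. Otherwise it is a minimal member of $Q$ that satisfies $F$. By Lemma 11, the set $X$ of its determined elements has fewer than $p$ members. Lemma 12, with $E=C$, gives a subset of $C$ that lies in $Q$ and has at most $s(r,p)$ facts. By minimality, this subset is $C$. This proves (2).

Lemma 3 shows that (2) implies (1). If (2) holds, there are finitely many conflicts up to isomorphism, and each is forbidden by one DC. This gives (3). Conversely, under (3), the number of atoms in a DC bounds the size of the conflicts.

Finally, let $F=\emptyset$. Then (2) says that $Q$ is defined by a finite union of conjunctive queries. By Rossman's theorem [20], a homomorphism-closed class of finite structures has such a definition if and only if it is first-order definable. ∎

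## 5 Exponential Bounds and the Case of Guarded Full TGDs

Under closed-world TGDs, subsets of consistent databases need not be consistent, so Section 4 does not apply. Section 5.1 gives a second criterion, which yields exponential bounds in both settings. Section 5.2 shows that every set of guarded full TGDs with unbounded conflicts meets it.

### 5.1 Ladders

A *chain with hub $X$* is a sequence $U_0,\dots,U_m$ of supersets of $X$ with $U_i\cap U_j=X$ whenever $|i-j|\ge2$. Its *levels* $L_i=(U_{i-1}\cap U_i)\setminus X$, for $1\le i\le m$, are pairwise disjoint. A database $N$ *lies along* the chain if each of its facts is over some $U_i$. In that case, let $\widehat N\subseteq N[X,2]$ consist of the copies $f^\alpha$ for which $\alpha$ is constant on each level. It has at most $2^r|N|$ facts.

**Definition 13.** Let $m\ge2$. An *$m$-ladder* for a specification $B$ is a pair of databases $M\subseteq N$ lying along a chain $U_0,\dots,U_m$, such that the following hold in $\langle\widehat N,B\rangle$.

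- (L1) The set $\big(N|(U_0\cup\dots\cup U_{m-1})\big)^{(0)}\cup M^{(1)}$ is compatible.
- (L2) The set $\big((N|U_0)\cup M\big)^\beta$ is incompatible, where $\beta$ is $0$ on $U_0\setminus U_1$ and $1$ elsewhere.
- (L3) A subset of $\widehat N$ is compatible whenever it maps into a repair by a homomorphism that changes only indices.

**Lemma 14.** *For every $m$-ladder, $\mathrm{sep}(\widehat N)\ge2^{m-1}$.*

*Proof.* For $w\in\{0,1\}^m$, let $\pi_w$ flip the indices on the levels $L_i$ with $w_i=1$. This is an automorphism of $\widehat N$. Write $e_i$ for the $i$-th unit vector. Let $P$ be a repair that includes the set in (L1).

We have $\pi_{e_1}(P)\ne P$. Otherwise $P$ would include $\pi_{e_1}\big((N|U_0)^{(0)}\big)=(N|U_0)^\beta$. Each fact $f\in M$ that is not over $U_0$ avoids $U_0\setminus U_1$, so $f^\beta=f^{(1)}\in P$. Together, this would contradict (L2).

Thus $W=P\cup\pi_{e_1}(P)$ is a union of two distinct repairs, and so is each $\pi_w(W)$. There are $2^{m-1}$ vectors with $w_1=0$. It suffices to show that every set $K\subseteq\pi_w(W)\cap\pi_{w'}(W)$ is compatible, for distinct such vectors $w,w'$. Applying $\pi_w$, we may assume that $w=0$. Let $i\ge2$ be the last position with $w'_i=1$.

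Let $h$ set the index to $0$ on all copies of elements of $(U_0\cup\dots\cup U_{i-1})\setminus X$, and fix all other elements. Let $t\in K$ be a copy of $f$. If $f$ is over some $U_j$ with $j<i$, then $h(t)=f^{(0)}\in P$.

Otherwise $f$ is over some $U_j$ with $j\geq i$. Then $f$ avoids $L_1,\dots,L_{i-1}$, and $h$ changes $t$ only on $L_i$. From $t\in W$ we get $t\in P$. From $t\in\pi_{w'}(W)$ we get $\pi_{e_i}(t)\in P$. Since $t$ uses a single index on $L_i$, its image $h(t)$ is one of these two facts.

Hence $h(K)\subseteq P$, and $K$ is compatible by (L3). ∎

Ladders sharpen Theorem 6 when consistency means having a homomorphism into a fixed finite structure. This is the case for every satisfiable ontology in the description logic $\mathcal{ALCI}$ [6].

**Theorem 15.** *Let $B$ consist of the databases that have a homomorphism into a fixed non-empty finite structure $\mathbb A$. If $B$ has unbounded conflicts, then there are databases with at most $n$ facts all of whose $\sigma$-representations have $2^{\Omega(n)}$ attacks.*

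*Proof.* Regard two elements as adjacent if they share a fact. Conflicts are connected. By [15, Lemma 2.4], if the minimal structures without a homomorphism to $\mathbb A$ have bounded diameter, then they have bounded size. So for every $m$, some conflict $C$ has elements $a,b$ at distance greater than $m$.

Choose maps $\varphi$ and $\psi$ from $\mathrm{dom}(C)$ to $\mathbb A$, where $\varphi$ preserves all facts not containing $b$, and $\psi$ preserves all facts not containing $a$. They exist by the minimality of $C$. Let $N$ be the image of $C$ under
$$u\mapsto\big(\min\{\mathrm{dist}(a,u),m+1\},\ \varphi(u),\ \psi(u)\big).$$
For $0\le i\le m$, let $U_i$ consist of the triples with first entry $i$ or $i+1$. This is a chain with empty hub. The database $N$ lies along it and has $O(m)$ facts. Put $M=N|(U_1\cup\dots\cup U_m)$.

The second entry maps $N|(U_0\cup\dots\cup U_{m-1})$ to $\mathbb A$, and the third entry maps $M$ to $\mathbb A$. This gives (L1). Next, $(N|U_0)\cup M=N$ is a homomorphic image of $C$, which gives (L2). Condition (L3) follows by composing homomorphisms. Now apply Lemmas 14 and 5. ∎

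### 5.2 Simulating Guarded Full TGDs via SETAFs

Fix a finite set $B$ of guarded full TGDs. We treat $\bot$ as a fact without elements that belongs to no database. Let $\mathrm{cl}(S)$ be the closure of $S$ under the rules. A set $K\subseteq\mathcal T$ is compatible exactly when $\mathrm{cl}(K)\subseteq\mathcal T$.

Three properties are immediate. A homomorphism $S\to S'$ maps $\mathrm{cl}(S)$ into $\mathrm{cl}(S')$. If $S$ is closed, then so is $S|V$. By guardedness, every fact of $\mathrm{cl}(S)$ is over the elements of a single fact of $S$. We also need the usual locality of guarded rules.

**Lemma 16.** *Let $S_1$ and $S_2$ be sets of facts over $V_1$ and $V_2$, respectively, and let $I=V_1\cap V_2$.*

*(a) If $S_1$ and $S_2$ are closed and $S_1|I=S_2|I$, then $S_1\cup S_2$ is closed.*

*(b) The set $\mathrm{cl}(S_1\cup S_2)|V_2$ depends on $S_1$ only through its operator on $I$, defined by $\gamma(Y)=\mathrm{cl}(S_1\cup Y)|I$ for sets $Y$ of facts over $I$.*

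*Proof.* (a) Take a rule instance with body in $S_1\cup S_2$, say with guard in $S_1$. All its body facts are over $V_1$. Those in $S_2$ are then over $I$, and so lie in $S_1$. Hence the head lies in $S_1$.

(b) We show that this set is the least closed $Z\supseteq S_2$ over $V_2$ with $\gamma(Z|I)=Z|I$. It clearly has these properties. For any such $Z$, the set $\mathrm{cl}(S_1\cup (Z|I))\cup Z$ is closed by (a). It includes $S_1\cup S_2$, and its restriction to $V_2$ is $Z$. ∎

**Theorem 17.** *Let $B$ be a finite set of guarded full TGDs without constants. If $B$ has bounded conflicts, then it is polynomially $\sigma$-representable. Otherwise, there are databases with at most $n$ facts all of whose $\sigma$-representations have $2^{\Omega(n)}$ attacks.*

*Proof.* The first claim is Lemma 3. Assume that the conflicts are unbounded. By Lemmas 5 and 14, it suffices to construct $m$-ladders with $O(m)$ facts. Let $p_0$ be a large constant, to be fixed in Step 3. Put $c=|\tau|r^r+2$ and $q=cp_0+1$.

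*Step 1: a long derivation in which every part is needed.* Take a conflict $S$ with more than $k$ facts in some database $\mathcal T$, where $k$ is large. Choose $g\in\mathrm{cl}(S)\setminus\mathcal T$, possibly $g=\bot$. No proper subset of $S$ derives $g$ or $\bot$.

Take a proof tree of $g$ from $S$ and unfold it from the root. At each rule application, the elements of the head keep the names they have already received, and all other elements get fresh names. The result is a proof tree of $g$ from a set $C_0$ of leaf facts, and $C_0\to S$ by a homomorphism fixing $g$. Moreover, an element that occurs both inside and outside the subtree at a node $v$ occurs in the fact at $v$.

Let $C\subseteq C_0$ be a minimal set that derives $g$ or $\bot$. Its image is all of $S$, so $|C|>k$. Choose one leaf for each fact of $C$, and let $C_v$ be the set of facts whose leaf lies in the subtree at $v$. Let $b\ge2$ bound the number of atoms in a rule body. Descend from the root, always moving to a child with largest $C_v$. Each step divides $|C_v|$ by at most $b$, so $|C_v|$ takes more than $\log_b k$ different positive values on this branch.

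By the sunflower lemma [14], any sufficiently long list of sets of size at most $r$, with repetitions allowed, has $q$ members whose pairwise intersections are all equal. For large $k$, we therefore find nodes $v_1,\dots,v_q$ on the branch with $\emptyset\ne C_{v_1}\subsetneq\dots\subsetneq C_{v_q}$, such that the element sets $I_i$ of their facts satisfy $I_i\cap I_j=X$ for one set $X$ and all $i\ne j$.

Define the *segments* $D_0=C_{v_1}$, $D_i=C_{v_{i+1}}\setminus C_{v_i}$ for $0<i<q$, and $D_q=C\setminus C_{v_q}$. Put $U_i=\mathrm{dom}(D_i)\cup I_i\cup I_{i+1}$, where $I_0=I_{q+1}=\emptyset$. The unfolding guarantees
$$(U_0\cup\dots\cup U_{i-1})\cap(U_i\cup\dots\cup U_q)=I_i\qquad(1\le i\le q).\tag{1}$$

*Step 2: information that travels far without using the hub.* Call $g$, $\bot$ and the facts over $X$ *goals*. There are at most $c$ goals. Start with $H=\emptyset$ and repeat the following while $H$ contains neither $g$ nor $\bot$. Choose a shortest interval $J\subseteq\{0,\dots,q\}$, possibly empty, such that $H\cup\bigcup_{i\in J}D_i$ derives a goal outside $H$. One exists because $C$ derives $g$ or $\bot$. If $|J|\le p_0$, add that goal to $H$. Otherwise stop.

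If $g$ or $\bot$ entered $H$, it would be derivable from at most $cp_0$ segments. This contradicts the minimality of $C$, since at least $q$ segments are non-empty. So the procedure stops with $|J|>p_0$, and with a set $H$ of facts over $X$ that does not contain $\bot$. Keep only the segments in $J$ and renumber them $0,\dots,p$, where $p\ge p_0$. Equation (1) remains true with $p$ in place of $q$. Define
$$\begin{aligned}
N&=\mathrm{cl}(H\cup D_0\cup\dots\cup D_{p-1}),\\
N'&=\mathrm{cl}(H\cup D_1\cup\dots\cup D_{p}),\\
M&=\mathrm{cl}(H\cup D_1\cup\dots\cup D_{p-1}).
\end{aligned}$$
As $J$ is shortest, the goals in each of these sets are exactly those in $H$. Every fact in them is over some $U_i$.

The set $N\cup N'$ derives a new goal, so it is not closed. Hence some rule instance has its body in $N\cup N'$, with one body fact in $N\setminus N'$ and another in $N'\setminus N$. Its guard is over some $U_j$, and therefore so are both facts. Reversing the order of the segments exchanges $N$ and $N'$, so we may assume that $j\ge p/2$. We have obtained
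$$N=\mathrm{cl}(D_0\cup M),\qquad N|X=M|X=H,\qquad\text{and a fact } y\in N\setminus M\text{ over }U_j.$$

*Step 3: pumping.* For $1\le i\le p/2$, let $V_i=U_0\cup\dots\cup U_{i-1}$, and let $\gamma_i$ be the operator of $D_0\cup (M|V_i)$ on $I_i$. We claim that
$$\gamma_i(\emptyset)\not\subseteq M.\tag{2}$$
Otherwise $Z=\mathrm{cl}(D_0\cup(M|V_i))$ agrees with $M$ on $I_i$. By (1) and Lemma 16(a), the set $Z\cup\big(M|(U_i\cup\dots\cup U_p)\big)$ is closed. It includes $D_0\cup M$, so it contains $y$. Since $y\notin M$, we get $y\in Z$. Then $y$ is over $V_i\cap U_j\subseteq I_i$, so $y\in M$. This contradiction proves (2).

Up to renaming the elements of $I_i\setminus X$, the number of possible triples $(M|I_i,\,N|I_i,\,\gamma_i)$ is bounded in terms of $\tau$. Choose $p_0$ so that $\lfloor p_0/2\rfloor$ exceeds this bound. Then there are $i<i'\le p/2$ and a bijection $\theta\colon I_i\to I_{i'}$ that fixes $X$ and carries the triple of $i$ to the triple of $i'$. Let $W=U_i\cup\dots\cup U_{i'-1}$. By (1), we have $V_i\cap W=I_i$ and $M|V_{i'}=(M|V_i)\cup(M|W)$.

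Given $m$, put $U^*_0=V_i$ and $U^*_1=W$, and let $U^*_2,\dots,U^*_m$ be fresh copies of $W$ that share $X$. Use $\theta$ to identify the copy of $I_i$ in $U^*_{\ell+1}$ with the copy of $I_{i'}$ in $U^*_\ell$, for $1\le\ell<m$. Since $I_i\cap I_{i'}=X$, the result is a chain with hub $X$.

Let $M^*$ be the union of $M|V_i$ and the $m$ copies of $M|W$. Define $N^*$ from $N$ in the same way. Both have $O(m)$ facts, and both are closed by repeated use of Lemma 16(a). Moreover, $D_0\cup M^*\subseteq N^*$ and $M^*|X=N^*|X=H$.

Consider the operator of $D_0\cup\big(M^*|(U_0^*\cup\dots\cup U^*_\ell)\big)$ on the copy of $I_{i'}$ in $U_\ell^*$. It is the corresponding copy of $\gamma_{i'}$. For $\ell=1$, this holds by definition. The step from $\ell$ to $\ell+1$ follows from Lemma 16(b), because $\theta$ identifies $\gamma_{i'}$ with $\gamma_i$.

By (2), the set $D_0\cup M^*$ therefore derives a fact $y^*\notin M^*$ over the last copy of $I_{i'}$. This fact lies in $N^*\setminus M^*$, so it is not over $X$. Hence it has an element outside $U^*_0\cup\dots\cup U^*_{m-1}$.

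*Step 4: the ladder.* Put $N^\circ=N^*-y^*$. We check that $M^*\subseteq N^\circ$ is an $m$-ladder.

For (L1), the sets $N^\circ|(U^*_0\cup\dots\cup U^*_{m-1})=N^*|(U^*_0\cup\dots\cup U^*_{m-1})$ and $M^*$ are closed and agree on $X$. Their copies with indices $0$ and $1$ share only elements of $X$. So the union of these copies is closed by Lemma 16(a), and hence consistent.

For (L2), the set in question includes $(D_0\cup M^*)^\beta$. It thus derives $(y^*)^\beta$, which is not in $\widehat{N^\circ}$.

For (L3), let $h$ map $K$ into a repair $P$ while changing only indices, and let $t\in\mathrm{cl}(K)$. Then $h(t)\in P$. So $t\neq\bot$, and the projection $f$ of $t$ lies in $N^\circ$. The elements of $t$ all occur in a single fact $f_0^\alpha$ of $K$, with $\alpha$ constant on each level. Hence $t=f^\alpha\in\widehat{N^\circ}$, and $K$ is compatible. ∎

**Remark 18.** It is decidable which case of Theorem 17 applies. For each relation $T$, add a new relation $T'$ and the rule $T(\mathbf x)\land T'(\mathbf x)\to\bot$. A set $K$ derives a fact $g$ or $\bot$ under $B$ exactly when $K$, together with the primed version of $g$, derives $\bot$ under the extended rules. So $B$ has bounded conflicts exactly when derivability of $\bot$ under the extended rules is a finite union of conjunctive queries. This property is decidable for guarded rules [4].

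### 5.3 Attacks Between Sets of Arguments

A *hyper argumentation framework* [9] has attacks $(Y,Y')$ between sets of arguments. We use the collective reading, in which $Z$ attacks $Z'$ if $Y\subseteq Z$ and $Y'\subseteq Z'$ for some attack $(Y,Y')$. A set is admissible if it does not attack itself and attacks every set that attacks it. The preferred extensions are the maximal admissible sets.

**Corollary 19.** *For every fixed finite set of TGDs with non-empty bodies, full or not, the repairs are the preferred extensions of a polynomial-size hyper argumentation framework. For the single closed-world constraint $\mathit{On}(x)\land E(x,y)\to\mathit{On}(y)$, this framework has linear size, whereas $\sigma$-representations by SETAFs need $2^{\Omega(n)}$ attacks in the worst case.*

*Proof.* The upper bound adapts the encoding of LTGDs in [18]. Take the facts as arguments. For each rule and each match of its body, with image $Y\subseteq\mathcal T$, add an argument $a$ and the attacks $(\{a\},\{a\})$ and $(\{a\},Y)$. Add the attack $(Y',\{a\})$ for each image $Y'\subseteq\mathcal T$ of the head under an extension of this match.

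The sets that do not attack themselves are the subsets of $\mathcal T$. Such a set is admissible exactly when every body match in it extends to a head match in it, that is, when it is consistent. For the displayed rule, there is at most one match per $E$-fact. The lower bound follows from Example 1 and Theorem 17. ∎

## 6 Concluding Remarks

**Overview.** For homomorphism-closed inconsistency with FDs on the stored facts, and for guarded full TGDs, polynomial representations exist exactly when the conflicts are bounded. For these families, rejected auxiliary arguments, structured arguments and the choice among the five semantics do not change which specifications have polynomial translations.

### 6.1 The Role of the Hypotheses

Unbounded conflicts alone do not force large frameworks. For instance, the guarded rules $T(x)\to\exists y\,(E(x,y)\land \mathit{On}(y))$ and $\mathit{On}(x)\land\mathit{Off}(x)\to\bot$ have conflicts of the form $\{T(a),\mathit{Off}(b_1),\dots,\mathit{Off}(b_k)\}$. Yet they have polynomial SETAFs under preferred semantics by [18]. So Theorem 17 needs the rules to be full. Guardedness and closure under homomorphisms are needed as well.

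**Proposition 20.** *There are specifications of each of the following kinds that have unbounded conflicts and are polynomially representable under stable semantics:*

*(a) a single unguarded full TGD;*

*(b) a specification whose consistent databases are closed under subsets.*

*Proof.* Let $\mathcal K\subseteq\mathcal K'$ be families of incompatible subsets of $\mathcal T$. Call $S\subseteq\mathcal T$ *saturated* if for each $t\in\mathcal T\setminus S$ there is $K\in\mathcal K$ with $t\in K\subseteq S+t$. Consider the SETAF on $\mathcal T$ with the attacks $(K-t,t)$ for $t\in K\in\mathcal K$, and $(K,t)$ for $t\in K\in\mathcal K'$. Its stable extensions are the saturated sets that include no member of $\mathcal K'$. A consistent saturated set is a repair. So it suffices to find polynomial families such that

- (i) every repair is saturated, and
- (ii) every inconsistent saturated set includes a member of $\mathcal K'$.

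(a) Take transitivity, $E(x,y)\land E(y,z)\to E(x,z)$. In a strict linear order with the pair of its endpoints removed, the successor pairs form a conflict. So the conflicts are unbounded. Let $\mathcal K$ and $\mathcal K'$ be the incompatible sets of size at most $3$ and at most $4$.

When a fact $t$ is added to a transitive relation, each new fact of the closure follows from $t$ and at most two old facts. This is the familiar incremental rule for transitive closure [10], and it gives (i). For (ii), let $S$ be saturated and contain $E(a,b)$ and $E(b,c)$, but not $t=E(a,c)$. If $t\notin\mathcal T$, these two facts are incompatible. Otherwise take $K\in\mathcal K$ with $t\in K\subseteq S+t$, and replace $t$ in $K$ by the two facts. The result is a member of $\mathcal K'$ inside $S$.

(b) Use binary relations $E$ and $E'$. A *link* from $u$ to $v$ is the pair of facts $E(u,v)$, $E'(u,v)$. A *witness* consists of a simple path of links, possibly of length zero, two $E$-facts leaving its first vertex, and two $E'$-facts leaving its last vertex. A database is consistent if it includes no witness. Long paths give unbounded conflicts.

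Call a vertex *branching* if two links of $\mathcal T$ leave it. Let $\mathcal K$ consist of the witnesses with no branching inner vertex, and $\mathcal K'$ of those with at most one. Such a witness is determined by its four end facts, its first link, and the link leaving its branching inner vertex. So both families are polynomial.

Suppose a shortest witness in a set $S$ has a branching inner vertex $v$. Only one $E$-fact and one $E'$-fact of $S$ leave $v$, since otherwise the witness could be shortened. So $\mathcal T$ has a link from $v$ whose $E$-fact $e$ and $E'$-fact $e'$ both lie outside $S$. Adding just one of them creates no link. Hence a witness in $S+e$ that uses $e$ starts at $v$, and a witness in $S+e'$ that uses $e'$ ends at $v$.

For (i), let $P$ be a repair and $t\notin P$, and take a shortest witness in $S=P+t$. Suppose it has a branching inner vertex $v$. By maximality, $P+e'$ and $P+e$ include witnesses, which end and start at $v$, respectively. Joining their paths and removing cycles gives a witness in $P$, a contradiction. So the shortest witness lies in $\mathcal K$, and it contains $t$.

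For (ii), let $S$ be saturated and inconsistent. Either a shortest witness in $S$ lies in $\mathcal K$, or we obtain $v,e,e'$ as above. In the second case, saturation gives members of $\mathcal K$ in $S+e'$ and $S+e$ that end and start at $v$. Joining their paths and removing cycles gives a member of $\mathcal K'$ inside $S$. ∎

### 6.2 Discussion and Future Work

Our lower bounds concern representations in the sense of Definition 2. They do not address encodings whose extensions contain further arguments, accepted under conditions other than the presence of their premises.

Two classification problems remain open. The first is whether Theorem 6 extends from FDs on the stored facts to arbitrary DCs, or to equality-generating dependencies that interact with existential rules. Proposition 20(b) shows that it does not extend to all specifications closed under subsets. The second is to classify closed-world guarded TGDs with existential quantifiers. This class contains both the LTGDs of [18] and the rules of Theorem 17, and by Section 6.1 its criterion must differ from boundedness of conflicts.
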